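# A Cube-Root Law for Online Optimization with Gradual Variations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax regret of portfolio management when the returns lie in $[\delta,1]^N$ with $\delta\le 1/2$, start out equal, and have total squared Euclidean change at most $D$ over an unrestricted number of rounds. With $E=D/\delta^2$, the regret is $\Theta(\sqrt E)$ for $E\le1$, $\Theta(E^{1/3})$ for $1\le E\le N^3$, and $\Theta(N\ln(eE/N^3))$ beyond. Thus the known $O(N\ln D)$ bound for constant $\delta$ has a dimension-free counterpart, and its exact exponent is $1/3$. We prove a corresponding result for $\beta$-convex losses on $L_r$-balls under $L_p$-deviation, for every finite $p$ with $1/r+1/\max\{p,2\}\ge1$. The lower bounds hold for all algorithms. The upper bounds use an algorithm that sees each loss function in full and is not computationally efficient. We also show that the optimistic Newton step algorithm cannot attain the cube root.

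**Keywords:** Online Learning, Minimax Regret, Portfolio Management, Deviation.

## 1. Introduction

In online convex optimization, a player repeatedly picks a point $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^N$, learns a convex function $f_t$, and pays $f_t(x_t)$. Its regret is the amount by which its total payment exceeds that of the best fixed point. Chiang et al. (2012) bounded the regret in terms of the $L_p$-deviation

$$D_p=\sum_{t}\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_p^2,\qquad f_0=0. \tag{1}$$

For linear losses they obtained $O(\sqrt{D_2})$ and showed it to be optimal. For smooth losses that are strictly convex with parameter $\beta$, they obtained $O((N/\beta)\ln D_2)$ when $D_2$ is large. Their application was portfolio management (Cover, 1991), where $\mathcal X$ is the simplex and $f_t(x)=-\ln\langle v_t,x\rangle$ with $v_t\in[\delta,1]^N$. There they obtained $O((N/\delta^2)\ln(ND/\delta))$ for $D=\sum_t\|v_t-v_{t-1}\|_2^2$, strengthening a variation bound of Hazan and Kale (2009). They gave no lower bound for the two logarithmic results.

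Later work has kept these two forms of bound. Yan et al. (2024) and Yu and Zhao (2026) achieve the square-root and logarithmic bounds with a single algorithm. Tsai et al. (2023) dispense with $\delta$ and obtain a portfolio regret of $O((\sqrt{NV}+N)\ln T)$ in $T$ rounds, for a local-norm variation $V$. The lower bound of Ordentlich and Cover (1998) shows that $N\ln D$ is the right order when $N$ is fixed and $D\to\infty$. When there are many stocks, however, none of the published deviation bounds that we know of goes below $\sqrt D$. This leaves open whether curvature helps at all in high dimension.

We show that it does, and we find by how much. First, for portfolio management with $\delta\le1/2$ and equal initial returns, the minimax regret is, up to absolute constants,

$$\begin{cases}\sqrt E & E\le 1,\\ E^{1/3} & 1\le E\le N^3,\\ N\ln(eE/N^3) & E\ge N^3,\end{cases}\qquad\text{where } E=D/\delta^2. \tag{2}$$

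So a regret of $O(E^{1/3})$ is possible however many stocks and rounds there are, and the logarithmic regime begins only at $E=N^3$.

Next, we treat strictly convex losses on the unit $L_r$-ball. For $1\le r\le2$, constant $\beta$, $D_2\ge1$ and large $N$, the minimax regret is $\Theta(D_2^{r/(r+2)})$. Hence curvature improves on the square root for every $r<2$, and gives no improvement on the Euclidean ball. Both results are proved for all $N\ge2$, and for $L_p$-deviation whenever $p$ is finite and $1/r+1/\max\{p,2\}\ge1$, with $r=1$ for portfolios.

Finally, we show that the Newton step algorithm of Chiang et al. has regret $\Omega(\sqrt D)$ in high dimension, even if the scale of its initial matrix is retuned. Our own algorithm needs the whole loss function and is defined through a value function. Attaining (2) in polynomial time remains open.

The exponent $1/3$ has a simple source. A portfolio spread over $k$ stocks has weights of order $1/k$. The market must spend a deviation of about $k^2$ on a stock before a weight of that size matters, and it then extracts a constant regret from that stock. A deviation of $k^3$ therefore buys a regret of $k$.

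The harder task is to show that nothing better is possible. We use minimax duality (Abernethy et al., 2009; Rakhlin et al., 2011) to turn the regret into a martingale problem, and then replace the best portfolio by a sparse random one. This is Maurey's idea, which Gerchinovitz and Yu (2014) used for regression on $L_1$-balls with $L_\infty$-bounded inputs. Miyaguchi and Yamanishi (2019) used sparse priors for a similar purpose. Cube-root rates also arise from metric entropy (Rakhlin and Sridharan, 2014), and Ball and Pajor (1990) estimated the entropy of convex hulls of fixed vectors with decaying norms.

Our obstacle is that naming even one stock costs $\ln N$, while the market chooses adaptively where to spend its deviation. We give each stock a clock that measures its accumulated fluctuation, in the spirit of Duchi et al. (2011). The stock enters the random portfolio only when its clock passes a random threshold. A stock that hardly moves then costs almost nothing to describe.

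## 2. Preliminaries

Throughout, $N\ge2$. We write $x(i)$ for a coordinate, $e_i$ for a basis vector, $\mathbf 1$ for the all-ones vector, $\Delta$ for the probability simplex, $\mathbb B_r$ for the unit $L_r$-ball, and $\mathrm{RE}$ for relative entropy. Fix $p\in[1,\infty)$ and $r\ge1$, and put

$$q=\max\{p,2\},\qquad q'=\frac q{q-1},\qquad s=\frac1r+\frac1q .$$

We always assume $s\ge1$, which is the same as $r\le q'$. The set $\mathcal X\subseteq\mathbb B_r$ is compact and convex, and we take $r=1$ when $\mathcal X=\Delta$. Constants in $O(\cdot)$ depend only on $q$, and those in $\Omega(\cdot)$ are absolute.

Our rates are expressed through the function

$$\Psi(B)=\begin{cases}B & 0\le B\le1,\\ B^{1/s} & 1\le B\le N^s,\\ N\left(1+\ln (B^{1/s}/N)\right) & B\ge N^s.\end{cases}$$

It is concave and nondecreasing with $\Psi(0)=0$, so $\Psi(cB)\le c\,\Psi(B)$ for $c\ge1$.

We use strict convexity in the sense of Chiang et al.

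**Definition 1** *A differentiable $f$ is $\beta$-convex, for $\beta>0$, if $f(u)\ge f(x)+\langle\nabla f(x),u-x\rangle+\beta\langle\nabla f(x),u-x\rangle^2$ for all $u,x\in\mathcal X$.*

Such functions are exp-concave. Appendix A proves this standard fact in the following form.

**Proposition 2** *If $f$ is $\beta$-convex, then $e^{\beta(f(x)-f(u))}\le1-\beta\langle\nabla f(x),u-x\rangle$ for all $u,x\in\mathcal X$.*

We consider two problems, each with a budget $D>0$.

- In the *strictly convex problem*, a finite sequence of losses is admissible if its members are $\beta$-convex and $D_p\le D$.
- In the *portfolio problem*, $\mathcal X=\Delta$ and a vector $v_0\in[\delta,1]^N$ is given in advance. The losses $-\ln\langle v_t,x\rangle$ are admissible if $v_t\in[\delta,1]^N$ and $\sum_{t\ge1}\|v_t-v_{t-1}\|_p^2\le D$. The convention $f_0=0$ corresponds to $v_0=\mathbf 1$.

The player knows the parameters and sees $f_t$ after round $t$. The *minimax regret* is the infimum, over possibly randomized algorithms, of the supremum of the expected regret over admissible sequences of all lengths.

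## 3. Meta Algorithm

A *random environment* is a finite rooted tree whose nodes are admissible sequences. Each child extends its parent by one loss, and each internal node carries positive probabilities on its children. Write $\mathbb E_t$ for expectation given the first $t-1$ losses. For an admissible sequence $H$, let

$$U(H)=\sup\ \mathbb E\Big[\sum_{t>|H|}\min_{x\in\mathcal X}\mathbb E_tf_t(x)-\min_{u\in\mathcal X}\sum_{t\ge1}f_t(u)\Big],$$

where the supremum is over environments rooted at $H$.

> **Algorithm 1.** After seeing $H$, play a point $x\in\mathcal X$ such that $f(x)+U(H,f)\le U(H)$ for every admissible continuation $f$.

The following is the usual duality argument, and we prove it in Appendix B.1.

**Lemma 3** *If $U(\emptyset)<\infty$, then Algorithm 1 is well defined, and its regret on every admissible sequence is at most $U(\emptyset)$.*

In both problems, we will bound $U(\emptyset)$ by the next lemma, which is our main tool.

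**Lemma 4** *Let $g_1,\dots,g_T\in\mathbb R^N$ be martingale differences on a finite probability space, and let $x_t\in\mathcal X$ be predictable. Suppose that $1+\langle g_t,u-x_t\rangle>0$ always holds for all $u\in\mathcal X$, and that $\mathbb E\sum_t\|g_t\|_q^2\le B^2$. Then*

$$\mathbb E\max_{u\in\mathcal X}\sum_t\ln\big(1+\langle g_t,u-x_t\rangle\big)\le O(\Psi(B)).$$

The proof needs three facts, which are proved in Appendices B.2–B.4. Our random comparators can leave $\mathcal X$, so we first need a substitute for the logarithm that is defined everywhere. Let

$$G(y)=1+\frac y2+\frac14\min\{1+y,0\}^2,\qquad \phi=\ln G .$$

**Proposition 5** *For $y>-1$, we have $\ln(1+y)\le2\phi(y)$. For every real $y$ and every bounded mean-zero random variable $\zeta$,*

$$\phi(y)-\mathbb E\phi(y+\zeta)\le J(\zeta):=\min\left\{\tfrac12\mathbb E\zeta^2,\ 2\ln(1+\mathbb E|\zeta|)\right\}.$$

For $c\in\mathbb R$ and $a>0$, a *$(c,a)$-lottery* equals $\operatorname{sgn}(c)\max\{|c|,1/a\}$ with probability $\min\{1,|c|a\}$, and equals $0$ otherwise. Its mean is $c$. Replacing a coordinate by a lottery is cheap when $a$ follows that coordinate's clock.

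**Lemma 6** *For real numbers $h_t,\sigma_t$, define $a_t,b\ge0$ by $a_t^2=\sum_{j\le t}\sigma_j^2+\sum_{j<t}h_j^2$ and $b^2=\sum_{t\le T}(\sigma_t^2+h_t^2)$. If $\omega_t$ is a $(c,a_t)$-lottery whenever $a_t>0$, then*

$$\sum_{t:\,a_t>0}\Big(J\big(h_t(\omega_t-c)\big)+\tfrac14\sigma_t^2\operatorname{Var}\omega_t\Big)\le12\ln(1+|c|b).$$

Lotteries are also cheap to describe. Let $\mu_0$ be the law of an independent pair $(\tau,w)$, where $\Pr[\tau>a]=1/(1+a^q)$ for $a\ge0$, and $w$ has density $1/(2(1+|w|)^2)$ on $\mathbb R$. Define

$$\omega(a;\tau,w)=\begin{cases}\operatorname{sgn}(w)\max\{|w|,1/a\}&\text{if }\tau\le a,\\0&\text{otherwise.}\end{cases}$$

**Lemma 7** *For every $\nu\in\mathbb R$ and $b\ge0$, there are a law $\rho_0$ for $(\tau,w)$ and a bounded function $c$ of $(\tau,w)$ with the following properties under $\rho_0$. The mean of $c$ is $\nu$. Given $c$, the variable $\omega(a;\tau,w)$ is a $(c,a)$-lottery for each $a\in(0,b]$. Moreover,*

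$$\mathrm{RE}(\rho_0\|\mu_0)+b^2\operatorname{Var}c+12\,\mathbb E\ln(1+|c|b)\le O\big(|\nu|^r+\ln(1+b^q)\big).$$

**Proof of Lemma 4** Suppose first that $B\le1$. Since $\ln(1+y)\le y$ and $\|u\|_{q'}\le\|u\|_r\le1$, the left side is at most $\mathbb E\|\sum_tg_t\|_q$. For $F=\|\cdot\|_q^2$ with $q\ge2$, it is known that $F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+(q-1)F(y)$ (see Dümbgen et al., 2010). Applying this in each round gives the bound $\sqrt{q-1}\,B$. It therefore suffices to prove a bound of $O(1+\Psi(B))$ for all $B$.

*The prior.* An expert is a tuple $\xi=(k,(\tau_i,w_i)_{i\le N})$. Under the prior $\mu$, the integer $k\ge1$ has probability $2^{-k}$, and the pairs are drawn independently from $\mu_0$. For a given $\xi$, set

$$h_t=k^{-1/r}g_t,\qquad C_t=\mathbb E_t\,h_th_t^\top,\qquad a_t(i)=\Big(\sum_{j\le t}C_j(i,i)+\sum_{j<t}h_j(i)^2\Big)^{1/2},$$

$$\omega_t(i)=\omega(a_t(i);\tau_i,w_i),\qquad y_t=\langle h_t,\omega_t\rangle-\langle g_t,x_t\rangle,\qquad \psi_t=\ln\mathbb E_tG(y_t).$$

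The vector $\omega_t$ is predictable, so $\mathbb E_ty_t=0$. For each fixed $u\in\mathcal X$, the positivity assumption gives $|\min\{1+y_t,0\}|\le|\langle h_t,\omega_t-k^{1/r}u\rangle|$. Hence

$$\psi_t\le\tfrac14(\omega_t-k^{1/r}u)^\top C_t\,(\omega_t-k^{1/r}u)\qquad\text{for all }u\in\mathcal X. \tag{3}$$

Because (3) holds for all $u$ simultaneously, we may use it for a $u$ chosen in hindsight.

The product $M(\xi)=\prod_tG(y_t)e^{-\psi_t}$ has expectation $1$ for each $\xi$, so $\mathbb E\ln\mathbb E_\mu M\le0$. On each outcome, and for any law $\rho$ on experts, Jensen's inequality gives the change-of-measure bound

$$\mathbb E_\rho\sum_t(\phi(y_t)-\psi_t)\le\mathrm{RE}(\rho\|\mu)+\ln\mathbb E_\mu M. \tag{4}$$

*The posterior.* Fix an outcome. Let $u$ attain the maximum in the lemma, and let $y_t^*=\langle g_t,u-x_t\rangle$. Fix an integer $k$, to be chosen below, and put

$$\nu=k^{1/r}u,\qquad b(i)=\Big(\sum_t\big(C_t(i,i)+h_t(i)^2\big)\Big)^{1/2}.$$

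Let $\rho$ take this value of $k$ and draw the pairs independently, using the laws $\rho_i$ and variables $c_i$ that Lemma 7 provides for $(\nu(i),b(i))$.

Consider round $t$. If $a_t(i)=0$, then $h_t(i)$ and the $i$th row of $C_t$ vanish, so we may omit coordinate $i$. Under $\rho$, the remaining $\omega_t(i)$ are independent with means $\nu(i)$, and

$$y_t=y_t^*+\sum_ih_t(i)\big(c_i-\nu(i)\big)+\sum_ih_t(i)\big(\omega_t(i)-c_i\big).$$

Apply Proposition 5 to the first sum. Then condition on all the $c_i$ and apply it to the terms of the second sum one at a time. This gives

$$\phi(y_t^*)-\mathbb E_\rho\phi(y_t)\le\sum_i\Big(\tfrac12h_t(i)^2\operatorname{Var}c_i+\mathbb E_\rho J\big(h_t(i)(\omega_t(i)-c_i)\,\big|\,c_i\big)\Big).$$

By (3) and independence, we also have

$$\mathbb E_\rho\psi_t\le\tfrac14\sum_iC_t(i,i)\Big(\operatorname{Var}c_i+\mathbb E_\rho\operatorname{Var}(\omega_t(i)\mid c_i)\Big).$$

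By Lemma 6 with $\sigma_t^2=C_t(i,i)$, the sum of these two bounds over $t$ is at most $\sum_i\big(b(i)^2\operatorname{Var}c_i+12\,\mathbb E_\rho\ln(1+|c_i|b(i))\big)$. Furthermore, $\mathrm{RE}(\rho\|\mu)=k\ln2+\sum_i\mathrm{RE}(\rho_i\|\mu_0)$ and $\|\nu\|_r^r\le k$. So (4) and Lemma 7 yield

$$\sum_t\phi(y_t^*)\le\ln\mathbb E_\mu M+O\Big(k+\sum_i\ln(1+b(i)^q)\Big). \tag{5}$$

*The choice of $k$.* Let $\Lambda^2=\sum_t(\|g_t\|_q^2+\mathbb E_t\|g_t\|_q^2)$ and $K=\Lambda^{1/s}$. The triangle inequality in $L_{q/2}$ gives $\|b\|_q\le k^{-1/r}\Lambda$.

If $K\le N$, take $k=\max\{1,\lceil K\rceil\}$. Then $\sum_ib(i)^q\le k^{qs-q/r}=k$. If $K>N$, take $k=N$. Then concavity gives $\sum_i\ln(1+b(i)^q)\le N\ln(1+(K/N)^{qs})$.

In both cases, the last term of (5) is $O(1+\Psi(\Lambda))$. Now take expectations. Since $\mathbb E\Lambda\le\sqrt2B$, $\Psi$ is concave, and $\ln(1+y_t^*)\le2\phi(y_t^*)$, the lemma follows. ■

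## 4. Hard Loss Sequences

Our lower bounds embed a probability forecasting problem. The first part of the next lemma is due to Shtarkov (1987), and the second is a standard volume estimate. Both are proved in Appendix C.

**Lemma 8** *Let $Z$ be finite. Suppose the loss for $z\in Z$ is $-\ln P_x(z)$ plus a constant, where $P_x(z)>0$ is continuous in $x$ and $\sum_zP_x(z)\le1$ on $\mathcal X$. Let $S=\sum_{z\in Z^T}\max_x\prod_tP_x(z_t)$.*

*(a) Every algorithm has expected regret at least $\ln S$ on some sequence in $Z^T$.*

*(b) Let $\theta\mapsto x(\theta)$ map $[0,\ell]^k$ continuously into $\mathcal X$, with each $P_{x(\theta)}$ a probability distribution. If an estimator based on $T$ independent samples has $\mathbb E_\theta\|\hat\theta-\theta\|_2^2\le k\sigma^2$ for all $\theta$, then $\ln S\ge k\ln\big(\ell/(\sigma\sqrt{2\pi e})\big)$.*

One family of sequences serves for both problems.

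**Lemma 9** *Let $\mathcal X$ be $\mathbb B_r$ or $\Delta$, and let $B>0$. There are an integer $T$ and a finite set $Y\subseteq[-1/3,1/3]^N$ with the following properties. Every $y\in Y$ satisfies $9T\|y\|_p^2\le B^2$, and $|\langle y,x\rangle|\le1/3$ on $\mathcal X$. For the losses $-\ln(1+\langle y_t,x\rangle)$, every algorithm has expected regret $\Omega(\Psi(B))$ on some sequence in $Y^T$.*

**Proof** Fix $1\le k\le N-1$. Let $Z=\{\pm e_1,\dots,\pm e_k\}$ and $\kappa=1/k$ if $p\le2$. Let $Z=\{\pm1\}^k\times\{0\}^{N-k}$ and $\kappa=1$ if $p>2$. In both cases $\|z\|_p^2=\kappa k^{2/q}$ and $\|z\|_2^2=\kappa k$.

Take $Y=\varepsilon Z$, where $9T\varepsilon^2\kappa k^{2/q}=B^2$ and $T$ is large enough that $\varepsilon\le1/(3k)$. The required bounds on $y$ hold, and Lemma 8 applies with $P_x(z)=(1+\varepsilon\langle z,x\rangle)/|Z|$.

Each $\theta\in[0,k^{-1/r}]^k$ forms the first $k$ coordinates of a point $x(\theta)\in\mathcal X$. On the ball we pad with zeros, and on the simplex we put the remaining mass on coordinate $k+1$. Under $P_{x(\theta)}$, the first $k$ coordinates of $z$ have mean $\varepsilon\kappa\theta$. Their sample mean divided by $\varepsilon\kappa$ is thus an estimator for which we may take $\sigma^2=1/(\varepsilon^2\kappa T)=9k^{2/q}/B^2$. Since $3\sqrt{2\pi e}<13$, the regret is at least

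$$k\ln\frac{B}{13\,k^{s}}. \tag{6}$$

Let $K=B^{1/s}$. If $K\ge40$, choose $k=\min\{N-1,\lfloor K/40\rfloor\}$, so that $k\ge\min\{N,K\}/80$. As $B/k^s\ge K/k\ge40$, the quantity (6) is at least $\frac k5(1+\ln(K/k))\ge\Psi(B)/400$.

If $K<40$, then $\Psi(B)\le40\min\{1,B\}$. In this case use instead $T=1$ and $Y=\{\pm\varepsilon e_1\}$, with $\varepsilon=\min\{1,B\}/3$. Points with $x(1)=1$ and $x(1)=0$ show that $S\ge1+\varepsilon/2$, and Lemma 8(a) finishes the proof. ■

## 5. Strictly Convex Loss Functions

**Theorem 10** *Let $p$ be finite and $s\ge1$. For every compact convex $\mathcal X\subseteq\mathbb B_r$, Algorithm 1 has regret $O(\Psi(\beta\sqrt D)/\beta)$ in the strictly convex problem. If $\mathcal X=\mathbb B_r$, or if $\mathcal X=\Delta$ and $r=1$, the minimax regret is $\Omega(\Psi(\beta\sqrt D)/\beta)$.*

**Proof** Take a random environment rooted at $\emptyset$, and let $x_t$ minimize $\mathbb E_tf_t$. Define

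$$g_t=-\beta\big(\nabla f_t(x_t)-\mathbb E_t\nabla f_t(x_t)\big),$$

and set $g_t=0$ once a leaf has been reached. Optimality of $x_t$ gives $\langle\mathbb E_t\nabla f_t(x_t),u-x_t\rangle\ge0$ for all $u\in\mathcal X$. By Proposition 2,

$$0<e^{\beta(f_t(x_t)-f_t(u))}\le1+\langle g_t,u-x_t\rangle .$$

With $d_t=\nabla f_t(x_t)-\nabla f_{t-1}(x_t)$, we have $g_t=-\beta(d_t-\mathbb E_td_t)$. Hence $\mathbb E\sum_t\|g_t\|_q^2\le4\beta^2\,\mathbb E\sum_t\|d_t\|_p^2\le4\beta^2D$. Lemma 4 gives $\beta U(\emptyset)\le O(\Psi(\beta\sqrt D))$, and Lemma 3 gives the upper bound.

For the lower bound, apply Lemma 9 with $B=\beta\sqrt D$, and use the losses $f(x)=-\frac1{4\beta}\ln(1+\langle y,x\rangle)$. For $u,x\in\mathcal X$, the number $\eta=\langle y,u-x\rangle/(1+\langle y,x\rangle)$ lies in $[-1/2,1]$, where $-\ln(1+\eta)\ge-\eta+\eta^2/4$. Since $\langle\nabla f(x),u-x\rangle=-\eta/(4\beta)$, this inequality says that $f$ is $\beta$-convex. Also $\|\nabla f(x)\|_p\le3\|y\|_p/(8\beta)$, so $D_p\le B^2/(16\beta^2)\le D$. ■

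For $p=2$, the middle regime of $\Psi(\beta\sqrt D)$ is $(\beta^2D)^{r/(r+2)}$. The upper bound needs no smoothness. This is consistent with the argument of Chiang et al. that smoothness is necessary, since that argument concerns first-order methods.

## 6. Portfolio Management

Theorem 10 does not directly give (2). Converting the deviation of the returns into that of the gradients loses a factor of $N$ and powers of $\delta$, because a change in one return rescales the entire gradient. We avoid this loss by centering the returns under the pricing measure of the log-optimal portfolio (Long, 1990).

**Theorem 11** *Let $p$ be finite and $r=1$. For every $\delta\in(0,1)$ and every $v_0$, Algorithm 1 has regret $O(\Psi(\sqrt D/\delta))$ in the portfolio problem. If $\delta\le1/2$ and $v_0$ is a multiple of $\mathbf 1$, the minimax regret is $\Omega(\Psi(\sqrt D/\delta))$. For $p\le2$, this is the rate (2).*

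**Proof** Take a random environment rooted at $\emptyset$, and let $x_t$ minimize $\mathbb E_tf_t$. Define

$$\gamma_t=\frac1{\langle v_t,x_t\rangle}\le\frac1\delta,\qquad\bar v_t=\frac{\mathbb E_t[\gamma_tv_t]}{\mathbb E_t\gamma_t},\qquad g_t=\gamma_t(v_t-\bar v_t),$$

again with $g_t=0$ after a leaf. Then $\mathbb E_tg_t=0$. Optimality of $x_t$ says that $\langle\bar v_t,u-x_t\rangle\le0$ for all $u\in\Delta$, so

$$0<e^{f_t(x_t)-f_t(u)}=1+\gamma_t\langle v_t,u-x_t\rangle\le1+\langle g_t,u-x_t\rangle .$$

Let $d_t=v_t-v_{t-1}$. Then $v_t-\bar v_t$ is $d_t$ minus its mean under the conditional law reweighted by $\gamma_t$. Therefore

$$\mathbb E_t\|g_t\|_q^2\le\frac1\delta\,\mathbb E_t\big[\gamma_t\|v_t-\bar v_t\|_q^2\big]\le\frac4\delta\,\mathbb E_t\big[\gamma_t\|d_t\|_q^2\big]\le\frac4{\delta^2}\,\mathbb E_t\|d_t\|_p^2 .$$

Lemmas 3 and 4 now give the upper bound.

For the lower bound, first move from $v_0$ to $\frac{3\delta}2\mathbf 1$ in equal steps, small enough that their total deviation is at most $D/2$. All portfolios have the same loss in these rounds. Then apply Lemma 9 with $B=\sqrt{D/2}/\delta$, and use $v_t=\frac{3\delta}2(\mathbf 1+y_t)\in[\delta,2\delta]^N$. These rounds add a deviation of at most $9\delta^2T\max_{y\in Y}\|y\|_p^2\le D/2$, and their losses differ from those of Lemma 9 by a constant. ■

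Three remarks follow. First, the player need not know $D$. It can give a fraction $1/((j+1)(j+2))$ of its initial wealth to a copy of Algorithm 1 with budget $4^j\delta^2$, for each $j\ge0$, letting a copy play arbitrarily once its budget is exceeded. Following copy $j$ costs at most $2\ln(j+2)$, so the regret is $O(1+\Psi(\sqrt D/\delta))$.

Next, for $p=2$ the same law governs the variation $Q=\min_m\sum_t\|v_t-m\|_2^2$ of Hazan and Kale (2009). The first round costs at most $\ln(1/\delta)$, and the later rounds have deviation at most $4Q$. Conversely, our hard sequences without their initial steps have $Q\le D$. So for constant $\delta\le1/2$ and $Q\ge1$, the minimax regret is given by (2) with $Q$ in place of $D$.

Finally, the lower bound $\Omega((D/\delta^2)^{1/3})$ for $p=2$ persists under the common normalization $\max_iv_t(i)=1$, provided $\delta\le1/2$, $N^3\ge D/\delta^2$, and $D\ge C/\delta$ for a large constant $C$. Use the returns $\delta\mathbf 1+(1-\delta)e_z$ with $z\le k+1$ for $T=\lfloor D/2\rfloor$ rounds, taking $v_0$ to be one of them. Lemma 8 applies with $P_x(z)=(\delta+(1-\delta)x(z))/(1+k\delta)$ and $\ell=1/k$. For $k\ge1/\delta$, the rescaled empirical frequencies have squared error at most $4(1+k\delta)^2/T\le16k^2\delta^2/T$. The regret is then at least $k\ln(\sqrt T/(17\delta k^{3/2}))$, and we take $k$ to be a small constant times $(D/\delta^2)^{1/3}$.

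It is natural to ask whether the algorithm of Chiang et al. already attains (2). It starts with $x_1=\hat x_1=\mathbf 1/N$, plays $\hat x_t$, and sets $\ell_t=\nabla f_t(\hat x_t)$ and

$$x_{t+1}=\arg\min_{x\in\Delta}\ \langle\ell_t,x\rangle+\tfrac12\|x-x_t\|_{H_t}^2,\qquad\hat x_{t+1}=\arg\min_{x\in\Delta}\ \langle\ell_t,x\rangle+\tfrac12\|x-x_{t+1}\|_{H_{t+1}}^2 .$$

Here $\|x\|_H^2=x^\top Hx$ and $H_t=\alpha I+\beta\sum_{j<t}\ell_j\ell_j^\top$, for a particular $\alpha\ge1$. The next lemma, proved in Appendix D, shows that no such $\alpha$ suffices.

**Lemma 12** *Let $p=2$, $\delta=1/2$, $v_0=\frac34\mathbf 1$, $D\ge4$ and $N\ge40D$. For all $\alpha\ge1$ and $\beta\in[0,1]$, this algorithm has regret $\Omega(\sqrt D)$ on some admissible sequence.*

## References

J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

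K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*. Cambridge University Press, 1990.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

T. Cover. Universal portfolios. *Mathematical Finance*, 1991.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 2010.

S. Gerchinovitz and J. Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. *Theoretical Computer Science*, 2014.

E. Hazan and S. Kale. On stochastic and worst-case models for investing. In *NIPS*, 2009.

J. B. Long. The numeraire portfolio. *Journal of Financial Economics*, 1990.

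K. Miyaguchi and K. Yamanishi. Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity. In *AISTATS*, 2019.

E. Ordentlich and T. Cover. The cost of achieving the best portfolio in hindsight. *Mathematics of Operations Research*, 1998.

A. Rakhlin and K. Sridharan. Online non-parametric regression. In *COLT*, 2014.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: stochastic, constrained, and smoothed adversaries. In *NIPS*, 2011.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

C.-E. Tsai, Y.-T. Lin, and Y.-H. Li. Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness. arXiv:2305.13946, 2023.

Y.-H. Yan, P. Zhao, and Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. In *NeurIPS*, 2024.

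H. Yu and P. Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.

## Appendix A. Proof of Proposition 2 in Section 2

Let $F=e^{-\beta f}$ and $\eta=-\beta\langle\nabla f(x),u-x\rangle$. When $|\eta|\le1/2$, Definition 1 gives $F(u)/F(x)\le e^{\eta-\eta^2}\le1+\eta$. So along any segment in $\mathcal X$, each interior point $x$ satisfies $F(x+d)+F(x-d)\le2F(x)$ for all small enough $d$.

If $F$ fell below its chord on the segment, the leftmost minimizer of $F$ minus the chord would violate this inequality. Hence $F$ is concave, and the claim is its tangent inequality at $x$.

## Appendix B. Proofs in Section 3

### B.1. Proof of Lemma 3

A tree rooted at $H$ can be preceded by the deterministic path to $H$, so $U(H)<\infty$. The tree with a single node shows that $U(H)\ge-\min_u\sum_{t\le|H|}f_t(u)$.

Take finitely many admissible continuations $f$ of $H$, and any distribution on them. Attaching a nearly optimal tree to each continuation shows that

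$$\min_x\mathbb E[f(x)+U(H,f)]\le U(H).$$

The expression inside the minimum is continuous and convex in $x$, and linear in the distribution. By the minimax theorem, a single $x$ satisfies $f(x)+U(H,f)\le U(H)$ for all of these $f$. Each such constraint defines a closed subset of the compact set $\mathcal X$, so a single $x$ satisfies them for all continuations.

Summing along the play gives $\sum_tf_t(x_t)+U(f_1,\dots,f_T)\le U(\emptyset)$. The lower bound on $U$ above turns this into the regret bound.

### B.2. Proof of Proposition 5

The first claim is the inequality $1+y\le(1+y/2)^2$.

The function $G$ is continuously differentiable. It equals $1+y/2$ for $y\ge-1$, and $(1+z^2)/4$ with $z=y+2$ for $y\le-1$. On the two pieces, $\phi''$ equals $-(2+y)^{-2}$ and $2(1-z^2)/(1+z^2)^2$, respectively. Both are at least $-1$, so $\phi(y)+y^2/2$ is convex. This gives the bound $\frac12\mathbb E\zeta^2$.

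The same formulas show that $\sqrt G$ is $\frac12$-Lipschitz and at least $\frac12$. Hence $\sqrt{G(y)}\le(1+|\zeta|)\sqrt{G(y+\zeta)}$. Taking logarithms and applying Jensen's inequality gives the other bound.

### B.3. Proof of Lemma 6

Rounds with $|c|a_t\ge1$ contribute nothing, because there $\omega_t=c$. Let $t^*$ be the last round with $a_t>0$ and $|c|a_t<1$. If there is none, we are done. All sums below are over rounds with $a_t>0$.

For $t\le t^*$, we have $\operatorname{Var}\omega_t\le|c|/a_t$ and $\mathbb E|\omega_t-c|\le2|c|$. With $a_0=0$, we also have $\sigma_t^2\le a_t^2-a_{t-1}^2\le2a_t(a_t-a_{t-1})$. Thus

$$\sum_{t\le t^*}\tfrac14\sigma_t^2\operatorname{Var}\omega_t\le\tfrac12|c|\,a_{t^*}.$$

For $t<t^*$, the inequality $a_{t+1}^2\ge a_t^2+h_t^2$ gives

$$J\big(h_t(\omega_t-c)\big)\le|c|\min\Big\{\frac{h_t^2}{2a_t},\,4|h_t|\Big\}\le\frac{5|c|h_t^2}{2a_t+|h_t|}\le5|c|(a_{t+1}-a_t).$$

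These terms sum to at most $5|c|a_{t^*}$. In round $t^*$, we use $|h_{t^*}|\le b$ to get $J\le2\ln(1+2|c|b)\le4\ln(1+|c|b)$.

Finally, $|c|a_{t^*}\le\min\{1,|c|b\}\le\ln(1+|c|b)/\ln2$, and $5.5/\ln2+4<12$.

### B.4. Proof of Lemma 7

Under $\mu_0$, the density of $\tau$ is

$$\frac{q\tau^{q-1}}{(1+\tau^q)^2}\ge\frac12\min\{\tau^{q-1},\tau^{-q-1}\}. \tag{7}$$

Let $L=\max\{|\nu|,b\}$. We distinguish two cases.

*Case $L\le1$.* Put $c=\nu$. With probability $|\nu|b$, draw $\tau$ uniformly from $(0,b]$ and, independently, $w$ uniformly from $\operatorname{sgn}(\nu)\cdot(0,1]$. Otherwise draw the pair from $\mu_0$ conditioned on $\tau>b$. For $0<a\le b$, the variable $\omega(a;\tau,w)$ equals $\operatorname{sgn}(\nu)/a$ with probability $|\nu|a$ and is zero otherwise, as required.

The region $\tau>b$ contributes at most $\ln(1+b^q)$ to the relative entropy. The region $\tau\le b$ contributes nothing if $\nu b=0$. Otherwise, by (7) and because the prior density of $w$ is at least $1/8$ on $[-1,1]$, it contributes at most

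$$\int_0^b|\nu|\ln\frac{16|\nu|}{\tau^{q-1}}\,d\tau=|\nu|b\Big(\ln16+q-1+\ln\frac{|\nu|}{b^{q-1}}\Big)\le(q+2)|\nu|b+(q-1)|\nu|^{q'}.$$

The last step uses $\ln x\le(q-1)x^{1/(q-1)}$. Also $\operatorname{Var}c=0$ and $\ln(1+|c|b)\le|\nu|b$. The claim now follows from Young's inequality $|\nu|b\le|\nu|^{q'}+b^q$, together with $|\nu|^{q'}\le|\nu|^r$ and $b^q\le2\ln(1+b^q)$.

*Case $L>1$.* Draw $w$ uniformly from $[\nu-1/L,\nu+1/L]$, then draw $\tau$ uniformly from $(0,1/|w|]$, and put $c=w$. The lottery property holds by definition. We have $b^2\operatorname{Var}c\le1$, and since $|w|\le2L$, we have $\ln(1+|c|b)\le\ln(1+2L^2)$.

The density of $w$ is $L/2$, while its prior density on this interval is at least $1/(18L^2)$. So $w$ contributes at most $\ln(9L^3)$ to the relative entropy. By (7), the conditional law of $\tau$ contributes at most

$$\mathbb E\big[\ln(2|w|)+(q+1)|\ln\tau|\big]\le\ln2+(q+1)+(q+2)\,\mathbb E\big|\ln|w|\big|,$$

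where we used that $|w|\tau$ is uniform on $(0,1]$. From $|w|\le2L$ and $\Pr[|w|\le x]\le Lx$, we get $\mathbb E|\ln|w||\le\ln(2L)+1+\ln L$.

The total is therefore $O(1+\ln L)$. If $L=|\nu|$, then $1+\ln L\le|\nu|^r$. If $L=b$, then $1+\ln L\le2\ln(1+b^q)$. This proves the lemma.

## Appendix C. Proof of Lemma 8 in Section 4

For (a), a deterministic algorithm defines weights $\hat P(z)=\prod_tP_{x_t}(z_t)$ on $Z^T$, with total mass at most $1$. Draw the sequence from $P^*(z)=\max_x\prod_tP_x(z_t)/S$. The expected regret is $\ln S+\mathrm{RE}(P^*\|\hat P)\ge\ln S$. Since $P^*$ does not depend on the algorithm, averaging extends the bound to randomized algorithms.

For (b), Jensen's inequality gives the first step of

$$\ell^ke^{-k/2}\le\int_{[0,\ell]^k}\mathbb E_\theta\exp\Big(-\frac{\|\hat\theta-\theta\|_2^2}{2\sigma^2}\Big)\,d\theta\le S\,(2\pi\sigma^2)^{k/2}.$$

For the second step, bound the probability of each sequence by its maximum over $x$, and then integrate over all $\theta\in\mathbb R^k$. Taking logarithms proves the claim.

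## Appendix D. Proof of Lemma 12 in Section 6

We use returns $v_t=\frac34(\mathbf 1+ye_j)$ with $y=\pm1/3$. On vectors whose coordinates sum to zero, $\ell_t$ acts as $-ce_j$, where $c=y/(1+y\hat x_t(j))$ and $1/4\le|c|\le1/2$. Each update from a point $x$ therefore has the form

$$x'=\arg\min_{z\in\Delta}\ -c\,z(j)+\tfrac12\sum_ih(i)\big(z(i)-x(i)\big)^2. \tag{8}$$

Here $h(i)$ is $\alpha$ plus $\beta$ times the sum of $c^2$ over those rounds included in the matrix that used stock $i$.

Suppose first that $\alpha\ge\sqrt D$. Use $j=1$ and $y=1/3$ for $\lfloor\alpha/2\rfloor$ rounds, which has deviation $1/16$. Comparing $x'$ with $x$ in (8) gives $\|x'-x\|_2\le1/\alpha$. Hence $\hat x_t(1)\le1/N+t/\alpha\le3/4$. Each round adds at least $\ln(16/15)$ to the regret against $e_1$, for a total of $\Omega(\sqrt D)$.

Now suppose that $\alpha<\sqrt D$, and let $n=\lfloor D\rfloor$. For $j=1,\dots,n$, use stock $j$ for two consecutive rounds, first with $y=1/3$ and then with $y=-1/3$. The deviation is at most $3n/8$, and $h(i)\le2\alpha$ throughout. We compare with $e_N$.

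In the first round of a pair, all previously unused stocks have equal weight by symmetry. So $\hat x_t(j)\le1/(N-n)$, and the algorithm gains at most $1/(3(N-n))\le1/(117\alpha)$.

The point played in the second round comes from (8) with $c\ge1/4$. For some multiplier $\eta$, it satisfies

$$x'(i)=\max\Big\{0,\ x(i)+\frac{c\,e_j(i)-\eta}{h(i)}\Big\}.$$

If $\eta\le c/2$, then $x'(j)\ge1/(16\alpha)$. If $\eta>c/2$, then every other coordinate either becomes zero or drops by at least $1/(16\alpha)$, and again $x'(j)\ge1/(16\alpha)$. The algorithm thus loses at least $1/(48\alpha)$ in the second round. Its total regret is at least $(1/48-1/117)\,n/\alpha=\Omega(\sqrt D)$.
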